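# Linearly Many Inner Samples Suffice for Nested Sequential Neural Posterior Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential neural posterior estimation (SNPE) alternates between fitting a posterior estimate and simulating from it. Yang, Xiong and He (2024) fit the estimate with nested or truncated multilevel Monte Carlo (MLMC) gradients of the automatic posterior transformation (APT) loss, using at most $M$ inner samples. Existing theory treats one round with a fixed proposal. We analyze the algorithm across rounds, at the observed data and for an unrestricted density estimator. A single round can require $M$ exponential in the dimension $d$: in a Gaussian model the estimate collapses even when the proposal is the true posterior. We show that pooling the simulations of all rounds removes this exponential requirement. For every prior and every bounded positive likelihood, the total variation error averaged over $R$ rounds is $\mathcal O((1+\Delta)(1/M+1/R))$. Here $\Delta$ is the posterior mean of the drop of the log-likelihood from its maximum, which is at most $d$ for a log-concave likelihood and a flat prior. The bound needs no moment condition on the importance weights, is uniform in the vanishing regularization that makes each round well posed, and is stable under training errors. We also prove two-sided bounds for every model and find the exact equilibrium error in high-dimensional Gaussian models.

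## 1 Introduction

Many scientific models are specified by a simulator: data $x$ can be generated at any parameter $\theta$, but the likelihood $p(x|\theta)$ cannot be evaluated [7]. Classical approaches to inference include approximate Bayesian computation [2] and synthetic likelihoods [23]. SNPE [12, 17, 20] instead trains a conditional density estimator in rounds, and draws new parameters from its current estimate at the observation $x_o$.

The APT loss [12] corrects for this change of proposal, at the price of an intractable normalizing constant. Greenberg et al. avoid the constant with atomic proposals. These give a contrastive loss [8], of a kind analyzed for a fixed proposal in [18, 19]. Yang, Xiong and He [24] estimate the constant from inner samples, and construct unbiased and truncated MLMC gradients. They recommend truncation for difficult problems, because it controls memory and variance, and they name high dimension as a main limitation.

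Their convergence theorem, like those in [1, 13], concerns one optimization problem and bounds the final error through the bias of the gradient. This gradient contains a self-normalized importance sampling estimate. Such an estimate is accurate only when the sample size is exponential in a Kullback–Leibler divergence [3, 6], and hence typically in the dimension. Two questions remain. What happens when every biased estimate becomes the next proposal? How many inner samples does the complete algorithm need?

We answer both in the setting in which APT is usually justified, namely the population loss and an unrestricted density estimator. Every round is overconfident, and some rounds collapse onto parameters of very high likelihood. However, the algorithm stores its samples, and the collapsed rounds supply the inner samples that were missing. We prove that the error averaged over $R$ rounds is at most

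$$
C(1+\Delta)\Big(\frac1M+\frac1R\Big),\qquad 
\Delta=\mathbb E_{p(\theta|x_o)}\Big[\log\frac{\sup_{\theta'}p(x_o|\theta')}{p(x_o|\theta)}\Big],
$$

where $C$ is an absolute constant. In a Gaussian model with a wide prior, the loss of the second round is unbounded below unless $M$ is at least about $2^{d/2}$. Yet $M$ and $R$ of order $d/\epsilon$ give average error $\epsilon$, and this order of $M$ is necessary. To our knowledge, this is the first guarantee across rounds for APT with an estimated normalizing constant.

The closest earlier work concerns a single round. Finn et al. [9] observed that sampled log-partition objectives can be unbounded. The criterion for this in Section 2.2 is Border's condition from auction theory [5]. It also appears in speculative sampling [14], where Thomas and Pal [22] connect it to a log-sum-exp objective. Storing data is known to limit the accumulation of noise in iterated retraining [11], although a systematic selection bias can still cause collapse [21]. In our problem the bias is systematic, and the stored samples remove its cause.

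Section 2 formulates the problem and studies one round. Section 3 explains the effect of pooling, and Section 4 proves the main theorems. Section 5 treats a Gaussian model and a finite simulation budget. Section 6 discusses limitations. Two longer proofs are in the appendices.

## 2 Nested APT

### 2.1 Problem formulation

Let $p$ be a prior on a measurable space $\Theta$. We assume that the likelihood at $x_o$ is positive and bounded. We rescale it to a function $L:\Theta\to(0,1]$ with essential supremum one under $p$. The posterior is $\pi\propto Lp$, and

$$
\Delta=\int\log(1/L)\,\mathrm d\pi .
$$

Nonnegativity of $\mathrm{KL}(\pi\|p)$ gives $\Delta\le-\log\int L\,\mathrm dp$. If $p$ is uniform on a convex body in $\mathbb R^d$ and $L$ is log-concave, then $\Delta\le d$. Indeed, a log-concave density $f$ has entropy at most $d-\log\|f\|_\infty$ [4].

Throughout, $M\ge2$, $n=M-1$ and $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. The letter $C$ denotes an absolute constant that may change between lines.

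Suppose that parameters are simulated from a proposal $r$. Given $x=x_o$, the parameter has law $P_r=wr$, where $w=L/\int L\,\mathrm dr$. Write $g$ for the ratio of the posterior estimate to the prior. The nested APT loss at $x_o$ is

$$
\mathcal L(g)=-\int\log g\,\mathrm dP_r+\mathbb E\Big[\log\frac1M\sum_{j=1}^Mg(\theta_j')\Big],\qquad \theta_j'\overset{iid}{\sim}r. \tag{1}
$$

The truncated MLMC gradient has the same mean as the nested gradient at its finest level [24, Section 3.3], so (1) describes both methods.

The full loss integrates such terms over $x$, and each term involves only the estimate at that $x$. For an unrestricted estimator the problem therefore separates, and we study the term at $x_o$.

Algorithm 1 of [24] draws both outer and inner samples from all stored simulations. If $q_k$ is the estimate after round $k$, then round $k$ uses the *pooled proposal*

$$
r_k=\frac1k\sum_{j=0}^{k-1}q_j,\qquad q_0=p. \tag{2}
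$$

### 2.2 Nested estimation in a single round

The loss (1) need not have a minimizer.

**Proposition 2.1.** *The loss $\mathcal L$ is bounded below on $\{g:\log g\text{ is bounded}\}$ if and only if*

$$
P_r(A)\le1-(1-r(A))^M\quad\text{for every measurable }A.
$$

*In particular, it is unbounded below if $r(w>M)>0$.*

*Proof.* For bounded $f$ we have $V(f)-\log M\le\mathcal L(e^f)\le V(f)$, where

$$
V(f)=\mathbb E\max_jf(\theta_j')-\int f\,\mathrm dP_r=\int_{\mathbb R}\big[1-(1-r(f>t))^M-P_r(f>t)\big]\mathrm dt .
$$

The condition gives $V\ge0$. If it fails at $A$, then $V(t\mathbf 1_A)\to-\infty$ as $t\to\infty$. For the last claim take $A=\{w>M\}$. ∎

To make every round well posed, we use the power perturbation of the logarithmic loss that underlies the $\gamma$-divergence [10]. For $0<\alpha<1$ and unnormalized $g>0$, put

$$
\mathcal L_\alpha(g)=\int\frac{g^{\alpha-1}-1}{1-\alpha}\,\mathrm dP_r+\frac1\alpha\,\mathbb E\Big[\log\frac1M\sum_{j=1}^Mg(\theta_j')^\alpha\Big],
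$$

and let $\mathcal L_1=\mathcal L$. The perturbation has no bias of its own: with an exact inner mean, the minimizer is proportional to $L$ for every $\alpha$. As $\alpha\uparrow1$, its minimizers form a minimizing family for (1), provided that $\log L$ is $r$-integrable (Appendix B). All our upper bounds are uniform in $\alpha$.

Put $h=g^\alpha$ and $\psi(t)=\int e^{-th}\mathrm dr$. For $y>0$, define

$$
\rho(y)=M\,\mathbb E\Big[\frac1{y+\sum_{j=1}^nh(\theta_j')}\Big]=M\int_0^\infty e^{-ty}\psi(t)^n\,\mathrm dt,\qquad b(y)=y\rho(y). \tag{3}
$$

The measure $b(h)r$ is the law of one point resampled from $M$ inner samples with weights $h$; compare [16]. The loss is convex in $\log g$. Its derivative in a bounded direction $f$ is $\int f\,(b(h)-wg^{\alpha-1})\,\mathrm dr$. Up to the scale of $g$, the gradient therefore vanishes when

$$
g\,\rho(g^\alpha)=cL\quad\text{for a constant }c>0. \tag{4}
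$$

A probability measure $q\propto gp$, with $g>0$ solving (4) on $\Theta$, is called a *stationary estimate* for $r$.

We record some consequences of (4). Put $K=L^\alpha$ and $\beta(y)=y(\rho(y)/c)^\alpha$, so that (4) reads $\beta(h)=K$. The function $\rho$ decreases, while $b$ increases strictly from $b(0+)=0$. Hence $\beta$ is continuous and strictly increasing, $\beta(0+)=0$, and

$$
\beta(y)/y\ \text{ and }\ b(y)/\beta(y)\ \text{ are nonincreasing}. \tag{5}
$$

From (3) and symmetry,

$$
r(h\le y)^n\le b(y)\le M,\qquad \int b(h)\,\mathrm dr=1. \tag{6}
$$

Finally,

$$
b(y)\ge\beta(y)\quad\text{whenever }\beta(y)\le1. \tag{7}
$$

Indeed, if $b(y)<\beta(y)\le1$, then $b(h)<K\le1$ on $\{h\ge y\}$ by (5), and $b(h)\le b(y)<1$ elsewhere. This contradicts (6).

**Lemma 2.2.** *For a stationary estimate $q$, the density $\mathrm dq/\mathrm d\pi\propto1/\rho(h)$ is a nondecreasing function of $L$. In particular, $q(U)\ge\pi(U)$ for every upper level set $U$ of $L$.*

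*If $\alpha<1$, every $r$ has exactly one stationary estimate $\Phi(r)$. It has the form $u(L)p$, where $u(s)/s$ is nondecreasing and $u(s)/s^\gamma$ is nonincreasing on $(0,1]$, with $\gamma=1/(1-\alpha)$.*

*Proof.* The first statement follows from (4) and $h=\beta^{-1}(K)$. Existence and uniqueness are proved in Appendix B. For $\alpha<1$ the function $\beta$ is unbounded, so $y_s=\beta^{-1}(s^\alpha)$ is defined for every $s$. The function $u(s)\propto y_s^{1/\alpha}$ satisfies

$$
u(s)\propto s/\rho(y_s)\propto\big(s/b(y_s)\big)^\gamma, \tag{8}
$$

which gives both monotonicity properties. ∎

The next lemma shows when this overconfidence becomes a collapse. Put $\delta_\alpha=2^{-\gamma}/p(L\ge1/2)$, which tends to zero as $\alpha\uparrow1$.

**Lemma 2.3.** *Let $\alpha<1$. If $r(L\le s)^n\ge4Ms$, then $\Phi(r)(L\le s)\le\delta_\alpha$.*

*Proof.* By (6) and (8),

$$
\frac{u(s)}{u(1)}\le\Big(\frac{Ms}{r(L\le s)^n}\Big)^\gamma\le4^{-\gamma}.
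$$

Also $1=\int u(L)\,\mathrm dp\ge u(1)2^{-\gamma}p(L\ge1/2)$. Hence $\Phi(r)(L\le s)\le u(s)\le\delta_\alpha$. ∎

## 3 Pooled nested APT

### 3.1 Basic idea

To avoid the collapse in Lemma 2.3 at a small level $s$, the proposal needs mass of about $\log(1/s)/M$ on $\{L>s\}$. The posterior may have exponentially less mass there, but a small fraction of collapsed rounds can provide it.

We first examine proposals that reproduce themselves. Call $r$ an *equilibrium* if it is a stationary estimate for the proposal $r$.

**Theorem 3.1.** *Every equilibrium satisfies $\mathrm dr/\mathrm d\pi\ge L^{1/n}$, and therefore*

$$
\|r-\pi\|\le1-e^{-\Delta/(M-1)}.
$$

*An equilibrium exists for every $\alpha<1$.*

*Proof.* By Lemma 2.2, $\mathrm dr/\mathrm d\pi=\bar\rho/\rho(h)$, where

$$
\bar\rho=\int\rho(h)\,\mathrm dr=M\int_0^\infty\psi(t)^M\mathrm dt .
$$

Hölder's inequality in (3) gives $\rho(y)/M\le(\bar\rho/M)^{n/M}(My)^{-1/M}$. This rearranges to $(\bar\rho/\rho(y))^n\ge b(y)$. By (7), $b(h)\ge K\ge L$, which proves the first claim. Jensen's inequality then gives

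$$
\|r-\pi\|\le\int(1-L^{1/n})\,\mathrm d\pi\le1-e^{-\Delta/n}.
$$

Existence is proved in Appendix B. ∎

We do not know that the iteration (2) approaches an equilibrium, so we control it directly with two lemmas.

### 3.2 Locating the error of one round

For $\kappa,\lambda>0$, put

$$
\Theta_\kappa=\{K\ge\kappa\},\qquad \varphi_\lambda=\min(1,K/\lambda)\,\mathbf 1_{\Theta_\kappa}.
$$

The function $\varphi_\lambda$ is a smoothed indicator of $\{K\ge\lambda\}$. The next lemma says that a round loses density on $\Theta_\kappa$ only by placing mass above some level $\lambda$. Moreover, this is a level just above which the proposal has little mass.

**Lemma 3.2.** *Let $q$ be a stationary estimate for $r$, let $a=\mathrm dq/\mathrm d\pi$, and suppose that $\Theta_\kappa\ne\emptyset$. There is $\lambda\ge\kappa$ such that:*

(i) *$1-a(\theta)\le5\int\varphi_\lambda\,\mathrm dq$ for all $\theta\in\Theta_\kappa$;*

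(ii) *$\int_{\{K\le T\lambda\}}\varphi_\lambda\,\mathrm dr\le63\log(11T)/n$ for all $T\ge1$;*

(iii) *if $\lambda\le1$, then $r(K\le M\lambda)\ge(\lambda/(4M))^{3/n}-e^{-M}$.*

The proof is in Appendix A.

### 3.3 Summing over rounds

The mass in (i) joins the pool, and (ii) limits how often this can happen. The following lemma, a variant of the rising sun argument, makes this precise.

**Lemma 3.3.** *Let $q_0,q_1,\dots$ be probability measures with pooled proposals (2). Fix $\kappa>0$ and $0<\lambda_-\le M$. Let $\mathcal K\subset\{1,\dots,R\}$, and suppose that for each $k\in\mathcal K$ a level $\lambda_k\ge\lambda_-$ satisfies (ii) with $r=r_k$. Then*

$$
\sum_{k\in\mathcal K}\int\varphi_{\lambda_k}\,\mathrm dq_k\le C\Big(1+\frac RM\Big)\Big(1+\log\frac M{\lambda_-}\Big).
$$

*Proof.* Rounds with $\lambda_k>M$ contribute at most $R/M$ in total, so we remove them from $\mathcal K$. Put $I=\lfloor\log_2M\rfloor$ and $i_k=\lfloor\log_2\lambda_k\rfloor$. Let $f_i=\varphi_{2^i}$ for $i\le I$, and let $f_{I+1}=0$. These functions decrease with $i$, and $\varphi_{\lambda_k}\le f_{i_k}\le2\varphi_{\lambda_k}$.

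For $i_k<j\le I+1$, the difference $f_{i_k}-f_j$ vanishes where $K>2^j$. Since $\sum_{l\le k}q_l=kr_k+q_k$, property (ii) with $T=2^{j-i_k}$ gives

$$
\sum_{l=0}^k\int(f_{i_k}-f_j)\,\mathrm dq_l\le1+\frac{126R}{n}\log(11\cdot2^{j-i_k})\le C\Big(1+\frac RM\Big)(j-i_k). \tag{9}
$$

Let $k_1$ be the last round in $\mathcal K$ at which $i_k$ is smallest. Define $k_2$ in the same way among the rounds after $k_1$, and continue until none remain. This produces $k_1<\dots<k_m$, and the values $j_t=i_{k_t}$ increase strictly. Put $k_0=0$ and $j_{m+1}=I+1$.

If $k\in\mathcal K$ and $k_{t-1}<k\le k_t$, then

$$
f_{i_k}\le f_{j_t}=\sum_{t'=t}^m(f_{j_{t'}}-f_{j_{t'+1}}).
$$

Summing over $k$ and applying (9), we obtain

$$
\sum_{k\in\mathcal K}\int f_{i_k}\mathrm dq_k\le\sum_{t=1}^m\sum_{k\le k_t}\int(f_{j_t}-f_{j_{t+1}})\,\mathrm dq_k\le C\Big(1+\frac RM\Big)(I+1-j_1).
$$

Finally, $I+1-j_1\le2+\log_2(M/\lambda_-)$. ∎

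## 4 Convergence results across rounds

We allow each round to be solved inexactly. Let $q_1,q_2,\dots$ be arbitrary probability measures, define $r_k$ by (2), and let $\bar q_k$ be a stationary estimate for $r_k$. The *training error* is $\varepsilon_k=\|q_k-\bar q_k\|$. It includes the effects of finite simulation, a restricted network and incomplete optimization. Put

$$
e_R=\frac1R\sum_{k=1}^R\|q_k-\pi\|,\qquad\bar\varepsilon_R=\frac1R\sum_{k=1}^R\varepsilon_k .
$$

If $\alpha=1$ and round $k$ has no stationary estimate, we set $\varepsilon_k=1$. Such a round has error at most $\varepsilon_k$, and we omit it from sums involving $\bar q_k$.

**Theorem 4.1.** *For every prior, every bounded positive likelihood, and all $0<\alpha\le1$, $M\ge2$ and $R\ge1$,*

$$
e_R\le C(1+\Delta)\Big(\frac1M+\frac1R\Big)+10\,\bar\varepsilon_R .
$$

*Proof.* Put $E=R\bar\varepsilon_R$ and $a_k=\mathrm d\bar q_k/\mathrm d\pi$. By Lemma 2.2, every upper level set $U$ of $L$ satisfies

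$$
r_k(U)\ge\pi(U)-\frac1k\Big(1+\sum_{j=1}^{k-1}\varepsilon_j\Big). \tag{10}
$$

Fix $\theta$ and take $\kappa=\min(L(\theta),e^{-2\Delta})$. Since $K\ge L$, we have $\theta\in\Theta_\kappa$, and Markov's inequality gives $\pi(\Theta_\kappa)\ge1/2$. By (10), $r_k(\Theta_\kappa)\ge1/4$ whenever $4+4E\le k\le R$.

For these rounds, let $\lambda_k$ be given by Lemma 3.2. We have $\varphi_{\lambda_k}\ge\kappa/\lambda_k$ on $\Theta_\kappa$. Property (ii) with $T=1/\kappa$ therefore gives

$$
\frac{\kappa}{4\lambda_k}\le\frac{63\log(11/\kappa)}n .
$$

Using $n\ge M/2$ and $\log(11/\kappa)\le2.4/\kappa$, we get $\lambda_k\ge M\kappa^2/1300$.

By (i), $(1-a_k(\theta))_+\le5\int\varphi_{\lambda_k}\mathrm dq_k+5\varepsilon_k$. Apply Lemma 3.3 with $\lambda_-=M\kappa^2/1300$, and bound the contribution of each earlier round by one. This yields

$$
\sum_{k=1}^R(1-a_k(\theta))_+\le4+9E+C\Big(1+\frac RM\Big)\Big(1+\Delta+\log\frac1{L(\theta)}\Big).
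$$

Now integrate with respect to $\pi$. The left side becomes $\sum_k\|\bar q_k-\pi\|$, and replacing $\bar q_k$ by $q_k$ adds at most $E$. Dividing by $R$ completes the proof. ∎

By convexity, the same bound holds for the mixture of $q_1,\dots,q_R$. The first round, which uses a different loss in [24], may return any distribution, since $\varepsilon_1\le1$.

The next theorem describes the long-run error of each individual model. For $m>0$, define

$$
\mathcal E(m)=\sup_{0<s\le1}\big[\pi(L\le s)-s^{1/m}\big].
$$

This is the largest amount by which the posterior tail of $\log(1/L)$ exceeds the tail of an exponential variable with mean $m$.

**Theorem 4.2.** *Suppose that $\bar\varepsilon_R\to0$. Then*

$$
\limsup_{R\to\infty}e_R\le C\Big[\mathcal E\Big(\frac{M-1}6\Big)+\frac{\log M}M\Big].
$$

*If $\alpha<1$, then also*

$$
\liminf_{R\to\infty}e_R\ge\mathcal E(M-1)-\frac{\log(4M)}{M-1}-\delta_\alpha .
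$$

*Proof.* For the upper bound, put

$$
\eta=\mathcal E(n/6)+\frac{3\log(4M^2)}n+\frac2M .
$$

It suffices to show $\limsup e_R\le C\eta$, so we may assume $\eta\le1/10$. Define $\kappa$ by $\kappa^{3/n}=3\eta$. Since $K\ge L$,

$$
\pi(K\le s)\le s^{6/n}+\mathcal E(n/6),\qquad0<s\le1. \tag{11}
$$

In particular, $\pi(\Theta_\kappa^c)\le9\eta^2+\eta\le2\eta$. Let $\lambda_k$ be given by Lemma 3.2. By (10), for all large $k$ we have $r_k(K\le s)\le\pi(K\le s)+1/M$ for every $s$.

Consider such a round with $\lambda_k\le1/M$, and put $z=(M\lambda_k)^{3/n}\in[3\eta,1]$. Property (iii) and (11) give

$$
z-\frac{3\log(4M^2)}n-e^{-M}\le r_k(K\le M\lambda_k)\le z^2+\mathcal E(n/6)+\frac1M .
$$

Hence $z(1-z)\le\eta$. Since $z\ge3\eta$, this forces $z>1/2$, and then $z\ge1-2\eta\ge e^{-3\eta}$.

It follows that $\lambda_k\ge\lambda_-:=e^{-n\eta}/M$ for all large $k$. Note that $1+\log(M/\lambda_-)\le CM\eta$. By (i),

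$$
\|\bar q_k-\pi\|\le2\eta+5\int\varphi_{\lambda_k}\mathrm dq_k+5\varepsilon_k ,
$$

and Lemma 3.3 gives $\limsup e_R\le C\eta$.

For the lower bound, fix $s$ and put $\zeta=(4Ms)^{1/n}$. Whenever $r_k(L\le s)\ge\zeta$, Lemma 2.3 gives $q_k(L\le s)\le\delta_\alpha+\varepsilon_k$. Split the sum defining $r_R$ at the last $k\le R$ with $r_k(L\le s)<\zeta$, or at $k=0$ if there is none. We find

$$
r_R(L\le s)\le\zeta+\delta_\alpha+\bar\varepsilon_R+1/R .
$$

Since $\|r_R-\pi\|\le e_R+1/R$,

$$
\liminf_{R\to\infty}e_R\ge\pi(L\le s)-\min\{1,(4Ms)^{1/n}\}-\delta_\alpha . \tag{12}
$$

The minimum is at most $s^{1/n}+\log(4M)/n$. Taking the supremum over $s$ proves the claim. ∎

## 5 Examples

**A Gaussian model.** Take $p=\mathcal N(0,\sigma^2I_d)$, $x|\theta\sim\mathcal N(\theta,I_d)$ and $x_o=0$. Put $v=\sigma^2/(1+\sigma^2)$. Then

$$
L(\theta)=e^{-|\theta|^2/2},\qquad\pi=\mathcal N(0,vI_d),\qquad\Delta=vd/2 .
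$$

Even after an exact first round, the second round fails unless $M$ is exponential in $d$. The average over rounds needs only linear $M$.

**Corollary 5.1.**

(a) *Let $r=\pi$ or $r=(p+\pi)/2$. If $M<(1+v)^{d/2}$, the loss (1) is unbounded below. If $16M^2\le(1+v)^{d/2}$ and $\alpha<1$, then*
$$\|\Phi(r)-\pi\|\ge1-\frac1{2M}-\delta_\alpha .$$

(b) *If $\varepsilon_k=0$ for $k\ge2$, then $e_R\le Cd\,(1/M+1/R)$.*

(c) *Fix $\sigma$, and let $d\to\infty$ with $\log M=o(\sqrt d)$ and $\delta_\alpha=o(1/M)$. Every equilibrium satisfies*
$$\|r-\pi\|=(1+o(1))\big(1-e^{-vd/(2(M-1))}\big).$$
*The same expression is a lower bound for $\liminf_Re_R$ when $\bar\varepsilon_R\to0$.*

*Proof.* For both proposals in (a), $\int L\,\mathrm dr\le(1+v)^{-d/2}$. The first claim follows from Proposition 2.1. For the second, take $s=1/(8M)$. Markov's inequality bounds both $r(L>s)$ and $\pi(L>s)$ by $1/(2M)$. Hence $r(L\le s)^n\ge1/2=4Ms$, and Lemma 2.3 applies.

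Part (b) follows from Theorem 4.1, and the upper bound in (c) is Theorem 3.1.

By Lemma 2.3, an equilibrium satisfies $r(L\le s)\le\max\{(4Ms)^{1/n},\delta_\alpha\}$. The right side of (12) is therefore also a lower bound for $\|r-\pi\|$. Take $s=e^{-(1-t)\Delta}$ with $t=d^{-1/4}$. The bound $\mathbb P(\chi^2_d\le(1-t)d)\le e^{-dt^2/4}$ [15] gives $\pi(L>s)\le e^{-\sqrt d/4}=o(1/M)$. By concavity, for large $d$,

$$
1-(4Ms)^{1/n}\ge\Big(1-t-\frac{\log(4M)}\Delta\Big)(1-e^{-\Delta/n}).
$$

Since $1-e^{-\Delta/n}\ge1/M$ for large $d$, the lower bounds follow. ∎

For example, the experiments in [24] use $M=128$ at the finest level. With $\sigma=4$ and $d=15$, the loss in (a) is already unbounded below. By Theorem 3.1, every equilibrium is nevertheless within $0.06$ of the posterior.

**A finite simulation budget.** Let $\Theta$ be finite, for instance the cells of a histogram estimator, and let $p>0$. Suppose that a simulation at $\theta$ reproduces $x_o$, exactly or within a fixed tolerance, with probability $\ell(\theta)>0$. We call this a hit, and put $L=\ell/\max\ell$.

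Initialize the dataset with one artificial hit at each $\theta$. In round $k$, add $N$ simulations with parameters drawn from $q_{k-1}$. Obtain $q_k$ by minimizing the empirical version of $\mathcal L_\alpha$. Its outer samples are the stored hits, and its inner samples are drawn with replacement from all stored parameters.

**Corollary 5.2.** *For every $N\ge1$ and $\alpha<1$, we have $\varepsilon_k\to0$ almost surely. Hence the bounds of Theorem 4.2 hold almost surely, and so does*

$$\limsup_{R\to\infty}e_R\le C(1+\Delta)/M .$$

*Proof.* Let $N_k(\theta)$ and $H_k(\theta)$ count the stored simulations and hits. Then $q_k$ is the stationary estimate for the proposal $\hat r_k\propto N_k$ and a likelihood proportional to $H_k/N_k$. Lemma 2.2 gives $q_k(\theta)\ge p(\theta)N_k(\theta)^{-\gamma}$.

If $N_k(\theta)$ stayed bounded, the conditional Borel–Cantelli lemma would imply that $\theta$ is drawn infinitely often. Thus $N_k(\theta)\to\infty$, and $H_k/N_k\to\ell$ almost surely. The strong law for bounded martingale differences gives $\hat r_k-r_k\to0$.

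The stationary estimate is jointly continuous in the proposal and the likelihood (Appendix B), and the proposals lie in a compact simplex. Hence $\varepsilon_k\to0$. Theorems 4.1 and 4.2 now apply along almost every sample path. ∎

## 6 Concluding remarks

The inner sample size required by pooled nested APT is governed by the posterior spread of the log-likelihood below its maximum. It can be exponentially smaller than the size required by one round. The results suggest keeping the samples from collapsed rounds, and reporting an average over rounds instead of the last estimate.

Several limitations remain. First, our bounds concern inner samples and rounds. They do not count the simulations or gradient steps needed to make $\varepsilon_k$ small, and we prove $\varepsilon_k\to0$ only for finite $\Theta$. A network that shares parameters across $x$, or that is regularized by early stopping, enters the theory only through $\varepsilon_k$. Second, the atomic loss has no population bias in this setting, so our results do not show that nested APT is better than atomic APT. Finally, we have not proved uniqueness of the equilibrium or convergence of the last iterate. The sharp constant of Theorem 3.1 is therefore an upper bound only at equilibrium.

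## Appendix A. Proof for Lemma 3.2

Put $\Psi=\psi^n$ and $y_0=\beta^{-1}(\kappa)$, so that $\Theta_\kappa=\{h\ge y_0\}$. The function $t^3\Psi(t)$ is positive, continuous, and tends to zero at zero. Let $\tau$ maximize it on $(0,1/y_0]$, and set

$$
y_*=1/\tau,\qquad\Psi_*=\Psi(\tau),\qquad\lambda=\beta(y_*)\ge\kappa .
$$

*Preliminary bounds.* For all $t>0$,

$$
e^{-ty_0}\Psi(t)\le2\Psi_*(\tau/t)^3. \tag{13}
$$

For $t\le1/y_0$ this follows from maximality. For $t>1/y_0$, use $\Psi(t)\le\Psi(1/y_0)\le\Psi_*(\tau y_0)^3$ and $z^3e^{-z}\le2$.

Let $y\ge y_0$ and $u\ge1$, and split the integral in (3) at $\tau/u$. On the first part $1\le e\cdot e^{-tuy_*}$, and on the second part (13) applies. Thus

$$
\rho(y)\le e\rho(uy_*)+M\tau\Psi_*u^2. \tag{14}
$$

Restricting the integral for $\rho(y_*)$ to $(0,\tau)$, and then using (14) with $y=y_0$ and $u=1$, gives

$$
M\tau\Psi_*\le2\rho(y_*),\qquad\rho(y_0)\le5\rho(y_*). \tag{15}
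$$

Taking $y=y_*$ in (14) and multiplying by $y_*$ gives

$$
b(y_*)\le\frac eu\,b(uy_*)+M\Psi_*u^2. \tag{16}
$$

For $y_0\le y\le y_*$ we have $\beta(y)/\lambda=\tau y\,(\rho(y)/\rho(y_*))^\alpha\in[\tau y,5\tau y]$. Consequently,

$$
\min(1,\tau h)\le\varphi_\lambda\le5\min(1,\tau h)\quad\text{on }\Theta_\kappa. \tag{17}
$$

*Proof of (i).* For $y\ge y_0$, equations (13) and (15) give

$$
\rho(y_0)-\rho(y)\le My\int_0^\infty te^{-ty_0}\Psi(t)\,\mathrm dt\le\tau y\big(\rho(y_0)+2M\tau\Psi_*\big)\le5\tau y\,\rho(y_0).
$$

By (17), $1-\rho(h)/\rho(y_0)\le5\varphi_\lambda$ on $\Theta_\kappa$. This also holds off $\Theta_\kappa$, where the left side is negative. Write $a=c'/\rho(h)$. For $\theta\in\Theta_\kappa$,

$$
1-a(\theta)\le1-\frac{c'}{\rho(y_0)}=\int\Big(1-\frac{\rho(h)}{\rho(y_0)}\Big)\mathrm dq\le5\int\varphi_\lambda\,\mathrm dq .
$$

*Proof of (ii).* Take any $y'\ge y_*$ with $\beta(y')\le T\lambda$. Put $t'=1/(2y')$ and $u=2eT$. We claim that

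$$
\Psi(t')\le(2u)^3\Psi_*\le(11T)^3\Psi_*. \tag{18}
$$

If $y'\le uy_*$, this follows from the maximality of $\tau$. Otherwise (5) gives $b(uy_*)\le b(y')\le Tb(y_*)$, so (16) implies $b(y_*)\le2M\Psi_*u^2$. Restricting the integral for $\rho(y')$ to $(0,t')$ gives $b(y')\ge M\Psi(t')/3$. Hence $\Psi(t')\le6Tu^2\Psi_*$, which proves (18).

On $\{y_0\le h\le y'\}$, the inequality $t'\le\tau/2$ and (17) give

$$
e^{-t'h}-e^{-\tau h}\ge e^{-1/2}(1-e^{-\tau h/2})\ge e^{-1/2}(1-e^{-1/2})\min(1,\tau h)\ge\frac{\varphi_\lambda}{21}.
$$

The left side is nonnegative everywhere. Since $\psi\le1$, it follows that

$$
\frac1{21}\int_{\{h\le y'\}}\varphi_\lambda\,\mathrm dr\le\psi(t')-\psi(\tau)\le\log\frac{\psi(t')}{\psi(\tau)}\le\frac{3\log(11T)}n .
$$

Take $y'=\beta^{-1}(T\lambda)$ if this exists, and otherwise let $y'\to\infty$.

*Proof of (iii).* If $\lambda\le1$, then $b(y_*)\ge\lambda$ by (7). Apply (16) with $u=2eM/\lambda$, and use $b\le M$. This gives

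$$
\Psi_*\ge\frac{\lambda^3}{8e^2M^3}\ge\Big(\frac\lambda{4M}\Big)^3 .
$$

Where $K>M\lambda$, (5) gives $\tau h\ge K/\lambda>M$. Therefore

$$
\Psi_*^{1/n}=\psi(\tau)\le r(K\le M\lambda)+e^{-M}. \qquad ∎
$$

## Appendix B. Stationary estimates and equilibria

Let $\alpha<1$. Multiplying $g$ by $t$ multiplies the left side of (4) by $t^{1-\alpha}$, so we may take $c=1$.

*Existence.* Define $\mathcal Tg=L/\rho(g^\alpha)$, where $\rho$ is formed from $g$ by (3). This map preserves the pointwise order, and $\mathcal T1=L\le1$. Since $\mathcal Tg\ge Lg^\alpha/M$, the function $\underline g=(L/M)^\gamma$ satisfies $\mathcal T\underline g\ge\underline g$. The iterates $\mathcal T^j1$ therefore decrease to a function $g$ with $\underline g\le g\le1$. By dominated convergence, $\mathcal Tg=g$.

*Uniqueness.* Let $g_1,g_2$ be two solutions, and let $A=\{g_1>g_2\}$. With corresponding subscripts,

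$$
\int_ALg_i^{\alpha-1}\mathrm dr=\int_Ab_i(h_i)\,\mathrm dr=\mathbb E\Big[\frac{\sum_j\mathbf 1_A(\theta_j')h_i(\theta_j')}{\sum_jh_i(\theta_j')}\Big].
$$

The right side is at least as large for $i=1$ as for $i=2$. If $r(A)>0$, the left side is strictly smaller for $i=1$. Thus $r(A)=0$, and by symmetry $g_1=g_2$ almost everywhere under $r$. Then $\beta_1=\beta_2$, so $g_1=g_2$ everywhere.

*The limit $\alpha\uparrow1$.* Suppose that $\log L$ is $r$-integrable. Let $g_\alpha$ be the solution scaled so that $cL=w$. Its logarithm is integrable, so convexity gives $\mathcal L_\alpha(g_\alpha)\le\mathcal L_\alpha(g)$ whenever $\log g$ is bounded. For such $g$, we have $\mathcal L_\alpha(g)\to\mathcal L(g)$. The inequalities $e^z-1\ge z$ and $(\sum_jg_j^\alpha)^{1/\alpha}\ge\sum_jg_j$ give $\mathcal L\le\mathcal L_\alpha+(1/\alpha-1)\log M$. Hence

$$
\limsup_{\alpha\uparrow1}\mathcal L(g_\alpha)\le\inf\{\mathcal L(g):\log g\text{ is bounded}\}.
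$$

*Continuity.* With $c=1$, write the solution as $G_r(L)$, where $G_r(s)=y_s^{1/\alpha}$. Since $h\le1$, we have $b(1)\ge1$. Together with $b\le M$, this gives $(s/M)^\gamma\le G_r(s)\le1$. Any function $u$ with the two monotonicity properties of Lemma 2.2 is Lipschitz with constant $\gamma u(1)$. The family $\{G_r\}$, extended by $G_r(0)=0$, is therefore relatively compact in $C[0,1]$.

Suppose that $r_j\to r$ in total variation. The equation $G(s)^{1-\alpha}b(G(s)^\alpha)=s$ passes to every subsequential limit, because the integrand defining $b$ is bounded by $M$. Uniqueness gives $G_{r_j}\to G_r$ uniformly. On a finite $\Theta$, the same subsequence argument gives joint continuity in $r$ and $L$.

*Equilibria.* Let $\mathcal C$ be the set of nonnegative functions $u$ on $[0,1]$ that have the two monotonicity properties and satisfy $u(0)=0$ and $\int u(L)\,\mathrm dp=1$. Every such function has $u(1)\le1/\int L^\gamma\mathrm dp$. Thus $\mathcal C$ is a nonempty compact convex subset of $C[0,1]$. The map

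$$
u\mapsto G_r\Big/\int G_r(L)\,\mathrm dp,\qquad r=u(L)p,
$$

is continuous from $\mathcal C$ to itself. By Schauder's theorem it has a fixed point, which defines an equilibrium. ∎
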